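# CPL$_n$ Inequalities with the Maximum Number of Slopes for Finite and Infinite Group Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous minimal function for the infinite group problem with $2n$ linear pieces has at most $n+1$ slopes. We show that extreme functions attain this bound for every $n$. They form an explicit family of CPL$_n$ functions, exist whenever the right-hand side satisfies $r<3^{1-n}$, and give $(n+1)$-slope facets of finite group problems. Thus $k$ slopes can be obtained with the optimal number $2k-2$ of pieces when $r$ is small, whereas the construction of Basu, Conforti, Di Summa and Paat uses $4k-6$. For continuous functions with rational breakpoints and $r\le\frac12$, we prove that no other extreme function attains the bound, so the threshold $3^{1-n}$ is exact. Under the same assumptions, we determine within a constant factor how many slopes must be lost above the threshold.

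## 1 Introduction

Group relaxations, introduced by Gomory [8] and extended to the real numbers modulo 1 by Gomory and Johnson [9], produce cutting planes for integer programs that have no special structure. The strongest of these cuts come from facets of the *finite group problem* and from extreme functions of the *infinite group problem*. Most of the extreme functions that have been studied are continuous and piecewise linear. The number of pieces of such a function measures the size of its description, and the number of slopes is the customary measure of its complexity.

Extreme functions with many slopes were slow to appear. Gomory and Johnson proved that continuous minimal two-slope functions are extreme [9], and later gave a three-slope family [10]; see also Aráoz et al. [1] and Dey et al. [7]. Richard, Li and Miller [15] proposed a systematic source of candidates, the CPL$_n$ functions, which have $2n$ linear intervals and at most $n+1$ slopes. Miller, Li and Richard [14] analyzed the CPL$_3$ functions whose second and third intervals have equal length. Their main results [14, Theorems 18 and 24] give finite group facets with up to four slopes and extreme functions with up to three. They proposed the study of large $n$, noting the amount of case analysis it might require. Köppe and Zhou [13] later revisited their analysis by computer.

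Extreme functions with four slopes were found by Chen [6], with five by Hildebrand (see [5]), and with up to 28 by Köppe and Zhou [12]. The result closest to ours is due to Basu, Conforti, Di Summa and Paat [3]. For every right-hand side and every $k\ge2$, they construct an extreme function with $k$ slopes and $4k-6$ pieces. Each new slope lies on a line through the origin, and all the pieces that connect these lines share one slope. With $2n$ pieces their functions therefore have about $n/2$ slopes, half of what symmetry allows.

In this paper, we close this gap by placing the connecting pieces on lines through the point $(r,1)$, where $r$ is the right-hand side. In Section 2, we review the facts about group problems that we use. In Section 3, we define the resulting *alternating* CPL$_n$ functions and prove that they are minimal. In Section 4, we determine which of them are extreme and derive facets of the finite group problem. In Section 5, we prove converse results. Section 6 contains concluding remarks.

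Our main results are the following. All functions in them are continuous and piecewise linear, and $\ell=\log_3(1/r)$.

1. For every $n$ and every real $r\in(0,3^{1-n})$, there are explicit extreme CPL$_n$ functions with $n+1$ slopes, the maximum possible (Theorem 13). For $n\ge2$, they give $(n+1)$-slope facets for the cyclic group of order $K$ with right-hand side $r_0\geq 1$ whenever $K\ge3^{n-2}(3r_0+4)$ (Theorem 14).
2. For rational breakpoints and $r\le\frac12$, these are the only extreme functions with $2n$ pieces and $n+1$ slopes, even among functions that are not assumed to be of CPL type (Theorem 18).
3. For rational breakpoints and $r\le\frac12$, an extreme function with $2n$ pieces has fewer than $(3n+\ell+13)/4$ slopes (Theorem 21). For every $r$ and every $n\geq\lceil\ell\rceil$, some extreme CPL$_n$ function has $\lfloor (n+\lceil\ell\rceil)/2\rfloor+1$ slopes (Theorem 16).

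The assumption $r\le\frac12$ is only a normalization, since the map $u\mapsto-u$ exchanges the right-hand sides $r$ and $1-r$.

## 2 Group problems and CPL$_n$ functions

### 2.1 Valid inequalities

Let $I$ be the group of real numbers modulo 1. We identify functions on $I$ with functions on $\mathbb R$ of period 1. Throughout, $0<r<1$ and
$$m=\frac{1+r}{2},\qquad \ell=\log_3\frac1r .$$

The infinite group problem $PI(I,r)$ is the set of finitely supported functions $t:I\to\mathbb Z_+$ with $\sum_u u\,t(u)\equiv r$. A function $f:I\to\mathbb R_+$ is *valid* if $\sum_u f(u)t(u)\ge1$ for all such $t$. A valid function is *minimal* if no other valid function lies below it. It is *extreme* if it is not the average of two distinct valid functions.

For integers $1\le r_0<K$, the master cyclic group polyhedron $P(C_{K,r_0})$ is the convex hull of the vectors $t\in\mathbb Z_+^{K-1}$ with $\sum_j jt_j\equiv r_0\pmod K$. The pieces and slopes of an inequality for this polyhedron are those of its linear interpolation.

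We use the following standard results.

**Theorem 1** ([8, 9]; see also [5])

1. *A function $f:I\to\mathbb R_+$ is minimal if and only if $f(0)=0$, $f$ is subadditive, and $f$ is symmetric, that is, $f(u)+f(r-u)=1$ for all $u$.*
2. *Extreme functions are minimal. If a minimal function $f$ is the average of valid functions $g$ and $h$, then $g$ and $h$ are minimal and satisfy every relation $f(u)+f(v)=f(u+v)$ that $f$ satisfies.*
3. *If $r=r_0/K$ and $f$ is a continuous piecewise linear extreme function with breakpoints in $\frac1K\mathbb Z$, then $\sum_j f(j/K)t_j\ge1$ is facet-defining for $P(C_{K,r_0})$.* □

**Proposition 2** (Interval Lemma [10, 2]) *Let $U,V$ be nondegenerate closed bounded intervals, and let $g$ be a bounded function with $g(u)+g(v)=g(u+v)$ for all $u\in U$ and $v\in V$. Then $g$ is affine on each of $U$, $V$ and $U+V$, with the same slope.* □

### 2.2 Pieces and slopes

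From now on, *piecewise linear* includes continuous. A *breakpoint* is a point where the slope changes. It is *convex* if the slope increases there and *concave* otherwise. A *piece* is a closed interval between consecutive breakpoints.

Let $f$ be minimal and piecewise linear. By subadditivity, $f$ cannot vanish on an interval. Hence $0$ is a breakpoint, and so is $r$ by symmetry. We consider only the pieces in $[0,1]$, each of which lies in $[0,r]$ or in $[r,1]$.

The *mirror image* of $u$ is $u^*\equiv r-u$. The mirror map sends each piece $L$ to a piece $L^*$ with the same slope, and it exchanges convex and concave breakpoints. Its fixed points $r/2$ and $m$ are therefore not breakpoints. We call the two pieces containing them *central*.

A *left piece* is a piece whose left endpoint lies in $[0,r/2)$ or in $[r,m)$. We call it *lower* in the first case and *upper* in the second. Every set $\{L,L^*\}$ contains exactly one left piece, and $L=L^*$ only for the two central pieces. This gives the following bound.

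**Proposition 3** *A minimal piecewise linear function has an even number $2n$ of pieces. It has $n+1$ left pieces and at most $n+1$ slopes.* □

In [14, 15], CPL$_n$ functions are introduced as lifting functions $\phi$, and the superadditive ones are converted to group form by $f(u)=(u-\phi(u))/r$. We work directly with the group form.

**Definition 4** *A CPL$_n$ function is a minimal piecewise linear function with at most $2n$ pieces such that $f(u)=u/r$ on $[0,r]$.* □

By subadditivity, all slopes of a CPL$_n$ function are at most $1/r$.

**Definition 5** *A piece $[a,b]$ is an A-piece if its graph lies on a line through $(0,0)$. It is a B-piece if $a\ge r$ and its graph lies on a line through $(r,1)$. Its base point is $o=0$ in the first case and $o=r$ in the second. Its ratio is $(b-o)/(a-o)$, which is $\infty$ if $a=o$.* □

For a minimal function, A-pieces have positive slope and B-pieces have negative slope. Two adjacent pieces cannot be of the same kind, since their lines would have two points in common.

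### 2.3 Tight triples

A symmetric function $f$ is subadditive if and only if
$$f(u)+f(v)+f(w)\ge1\quad\text{whenever }u+v+w\equiv r. \tag{1}$$
A triple for which (1) holds at equality is *tight*. It is *trivial* if one of its entries is $0$ modulo 1.

**Lemma 6** *Let $f$ be minimal and piecewise linear, and let $(u,v,w)$ be a tight triple in which $u$ is not a breakpoint. Then each of $v$ and $w$ is either a convex breakpoint or a non-breakpoint with slope $f'(u)$.*

**Proof** The function $\tau\mapsto f(u-\tau)+f(v+\tau)$ has a minimum at $0$. Therefore $f'_-(v)\le f'(u)\le f'_+(v)$. The same holds for $w$. □

The next lemma is a form of the perturbation technique of Basu, Hildebrand and Köppe [4]. We include a proof of the version that we need.

**Lemma 7** *Let $f$ be extreme and piecewise linear.*

1. *For every nonempty open interval $U$ contained in a piece, some nontrivial tight triple has an entry in $U\cup U^*$ and has at most one entry that is a breakpoint.*
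2. *If the breakpoints of $f$ are rational, then for every slope $s$ of $f$ some tight triple consists of three non-breakpoints with slope $s$.*

**Proof** We first claim that a periodic piecewise linear function $p$ must vanish if $p(0)=0$, $p(u^*)=-p(u)$ for all $u$, and $p$ sums to zero on every tight triple.

Write $\Delta g(u,v)=g(u)+g(v)-g(u+v)$. Both $\Delta f$ and $\Delta p$ are affine on the cells of a finite subdivision of $[0,1]^2$ into convex polygons, and $\Delta p=0$ wherever $\Delta f=0$. For small $\epsilon>0$, the functions $\Delta(f\pm\epsilon p)$ are nonnegative at all vertices of the subdivision, and hence everywhere. A bounded subadditive function is nonnegative, so $f\pm\epsilon p$ are minimal. Since $f$ is extreme, $p=0$.

1. Shrink $U$ so that $U\cap U^*=\emptyset$ and $U\cup U^*$ contains no point $r-v-w$ with $v$ and $w$ breakpoints. A tight triple that meets $U\cup U^*$ then has at most one breakpoint entry. Let $p$ be a tent function on $U$, extended to $U^*$ by $p(u^*)=-p(u)$ and by zero elsewhere. If all tight triples meeting $U\cup U^*$ were trivial, $p$ would contradict the claim.

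2. Suppose that there is no such triple. Let $K$ be a common denominator of the breakpoints, and let $\psi$ be a nonzero odd piecewise linear function of period $1/K$. It vanishes on $\frac1K\mathbb Z$. Put $p=\psi$ on the pieces with slope $s$, and $p=0$ elsewhere. Then $p\neq0$ and $p(u^*)=-p(u)$.

   Consider a tight triple that contains a non-breakpoint with slope $s$. By Lemma 6, $p=\psi$ at all three entries. One entry is a breakpoint, so the other two have their sum in $\frac1K\mathbb Z$. Thus $p$ sums to zero on the triple. On all other tight triples $p$ vanishes. This contradicts the claim. □

## 3 Alternating CPL$_n$ functions

### 3.1 Construction

**Definition 8** *Let $n\ge1$ and $r=x_0<x_1<\dots<x_{n-1}<m$, and put $x_n=1+r-x_{n-1}$. For $i=1,\dots,n$, let*
$$\rho_i=\frac{x_{i-1}-r}{x_i-r}\ \text{ if $i$ is odd},\qquad \rho_i=\frac{x_{i-1}}{x_i}\ \text{ if $i$ is even}.$$
*Define $h_n=1/(1+\rho_n)$ and $h_{i-1}=1-\rho_ih_i$ for $i=n,\dots,2$. The alternating function with these breakpoints is*
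$$f(u)=\begin{cases} u/r, & u\in[0,r],\\[2pt] 1-h_i\dfrac{u-r}{x_i-r}, & u\in[x_{i-1},x_i],\ i\text{ odd},\\[8pt] h_i\dfrac{u}{x_i}, & u\in[x_{i-1},x_i],\ i\text{ even},\\[6pt] 1-f(1+r-u), & u\in[x_n,1].\end{cases}$$
□

The recursion for $h_{i-1}$ is equivalent to continuity at $x_{i-1}$, and the formula for $h_n$ is equivalent to $f(m)=\frac12$. Hence $f$ is the unique continuous symmetric function with these breakpoints that equals $u/r$ on $[0,r]$ and whose upper left pieces are of kinds B, A, B, A, and so on. Since $0\le\rho_i<1$, with $\rho_i=0$ only for $i=1$, we have $0<f<1$ on $(r,m]$.

For $n=1$ we obtain the Gomory mixed integer cut. For $n=2$ we obtain the three-slope functions of [1, 7, 11], which are the functions (b) and (c) of [14].

### 3.2 Minimality

For a symmetric function $f$, define
$$\alpha(u)=\frac{f(u)}{u}\quad(0<u\le m),\qquad \beta(u)=\frac{1-f(u)}{u-r}\quad(r<u\le m).$$
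By symmetry, $f(-\tau)=\tau\beta(r+\tau)$ for $0<\tau\le1-m$.

It is classical that a function on a half-line is subadditive if $f(u)/u$ is nonincreasing. The next proposition applies this fact on both sides of the origin.

**Proposition 9** *Let $f$ be periodic, symmetric and piecewise linear, with $f(u)=u/r$ on $[0,r]$ and all slopes at most $1/r$. Assume that*

(i) *$\alpha(u)\ge\alpha(w)$ whenever $0<u\le w\le m$ and $w\ge\min\{2r,m\}$;*

(ii) *$\beta$ is nonincreasing.*

*Then $f$ is minimal.*

**Proof** Comparing with $\alpha(m)$ and $\beta(m)$ gives
$$f(u)\ge\frac{u}{1+r}\quad(0\le u\le m),\qquad f(-\tau)\ge\frac{\tau}{1-r}\quad(0\le\tau\le1-m). \tag{2}$$
In particular, $f\ge0$. To verify (1), choose $u,v,w$ in $[m-1,m]$. Their sum is then $r+1$, $r-1$ or $r$.

If the sum is $r+1=2m$, all three entries are nonnegative. If it is $r-1=2(m-1)$, all three are nonpositive. In both cases (1) follows from (2).

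If the sum is $r$, we may assume that $u$ and $v$ are both nonpositive or both nonnegative. We have $u+v=r-w\in[m-1,m]$, and we must show that $f(u)+f(v)\ge f(u+v)$. For $u,v\le0$, this follows from (ii). For $u,v>r$, it follows from (i). If one of $u,v$ lies in $[0,r]$, it follows from the bound on the slopes. □

**Proposition 10** *Every alternating function is a CPL$_n$ function with $2n$ pieces and $n+1$ slopes. Moreover, for each of its nontrivial tight triples there is a left piece $[a,b]$, with base point $o$, such that every entry of the triple or its mirror image lies in*
$$[a,\,b-a+o]\cup[2a-o,\,b]. \tag{3}$$

**Proof** The function $\alpha$ is constant on A-pieces and strictly decreasing on B-pieces. The function $\beta$ is constant on B-pieces and strictly decreasing on A-pieces. Hence the left A-pieces have distinct positive slopes, the largest being $1/r$, and the left B-pieces have distinct negative slopes. This gives $n+1$ slopes, and Proposition 9 gives minimality.

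Now take a nontrivial tight triple with entries in $[m-1,m]$, and follow the cases in the proof of Proposition 9.

Suppose that the sum is $r$ and $u,v>0$. Equality forces $\alpha(u)=\alpha(v)=\alpha(u+v)$. Thus $u$, $v$ and $w^*=u+v$ lie in one left A-piece $[a,b]$.

Suppose that the sum is $r+1$. Equality forces $\alpha(u)=\alpha(v)=\alpha(w)=\alpha(m)$. The entries are not all equal to $m$, so the upper central piece $[a,b]$ is an A-piece that contains them. It also contains $w^*=u+v$.

In both cases, $u,v\in[a,b-a]$ and $w^*\in[2a,b]$.

In the two remaining cases, $u=-\tau$ and $v=-\tau'$ are negative. The same argument with $\beta$ shows that $u^*=r+\tau$, $v^*=r+\tau'$ and $w\equiv r+\tau+\tau'$ lie in one left B-piece. This gives (3) with $o=r$. □

## 4 New inequalities for group problems from alternating functions

### 4.1 New extreme inequalities for the infinite group problem

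We first show that a ratio of at least 3 forces linearity.

**Lemma 11** *Let $0\le a<b$ with $b\ge3a$. Let $g$ be bounded and satisfy $g(u)+g(v)=g(u+v)$ whenever $u,v\ge a$ and $u+v\le b$. Then $g(u)=\gamma u$ on $[a,b]$ for some $\gamma$.*

**Proof** Put $G(\tau)=g(a+\tau)-g(a)$ for $0\le\tau\le b-2a$. We also have $G(\tau)=g(2a+\tau)-2g(a)$. Hence $G(\tau)+G(\tau')=G(\tau+\tau')$ whenever $\tau+\tau'\le b-2a$.

Proposition 2 with $U=V=[0,(b-2a)/2]$ gives $G(\tau)=\gamma\tau$. Since $a\le b-2a$, we obtain $\gamma a=g(2a)-g(a)=g(a)$. Thus $g(u)=\gamma u$ on $[a,b-a]\cup[2a,b]=[a,b]$. □

**Proposition 12** *Let $f$ be a CPL$_n$ function. Assume that every upper left piece either has slope $1/r$, or is an A-piece or B-piece with ratio at least 3. Then $f$ is extreme.*

**Proof** Let $g$ be a minimal function that satisfies all additive relations of $f$. By Theorem 1, it suffices to show that $g=f$. Note that $0\le g\le1$.

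Lemma 11 and $g(r)=1$ give $g=f$ on $[0,r]$. We now consider the three possibilities for an upper left piece.

- On an A-piece, Lemma 11 gives $g(u)=\gamma u$.
- On a B-piece $[a,b]$, we apply Lemma 11 to $\tau\mapsto g(-\tau)$ on $[a-r,b-r]$, where $f(-\tau)$ is proportional to $\tau$. By symmetry, $g(u)=1-\gamma(u-r)$ on $[a,b]$.
- On a piece with slope $1/r$, we have $f(u+\tau)=f(u)+f(\tau)$ whenever $0\le\tau\le r$ and both $u$ and $u+\tau$ lie in the piece. Hence $g$ is affine there with slope $1/r$.

On each upper left piece, $g-f$ is therefore a multiple of $u$, of $u-r$, or of $1$. If it vanishes at one point $u>r$ of the piece, it vanishes on the whole piece. Since $g(m)=f(m)=\frac12$, it vanishes on the upper central piece, and then on each piece to the left in turn. Symmetry gives $g=f$. □

We can now prove our first main result.

**Theorem 13** *An alternating function is extreme for $PI(I,r)$ if and only if, for $i=2,\dots,n$,*
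$$x_i\ge3x_{i-1}\ \text{ for even } i,\qquad x_i\ge3x_{i-1}-2r\ \text{ for odd } i. \tag{4}$$
*Breakpoints satisfying (4) exist if and only if $r<3^{1-n}$, and they can be chosen rational when $r$ is rational. In particular, for every $n\geq1$ and every $r\in(0,3^{1-n})$, there is an extreme CPL$_n$ function with $n+1$ slopes.*

**Proof** Condition (4) says that every upper left piece has ratio at least 3. It is sufficient by Propositions 10 and 12.

Conversely, suppose that an upper left piece $[a,b]$ has ratio less than 3. Then the open interval $U=(a,b)\cap(b-a+o,\,2a-o)$ is nonempty. If the piece is central, then $U^*=U$. Otherwise, $U^*$ meets no left piece. In either case $U\cup U^*$ is disjoint from all the sets (3). By Proposition 10, no nontrivial tight triple meets $U\cup U^*$. By Lemma 7, $f$ is not extreme.

It remains to decide when (4) can be satisfied. For $n=1$ there is no condition, so let $n\ge2$. For $1\le i\le n-1$, put
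$$w_i=4x_i-r\ \text{ for odd }i,\qquad w_i=4x_i-3r\ \text{ for even }i.$$
Using $x_n=1+r-x_{n-1}$, we can rewrite $x_1>r$ and (4) as
$$w_1>3r,\qquad w_i\ge3w_{i-1}\quad(2\le i\le n-1),\qquad w_{n-1}\le1. \tag{5}$$
These inequalities imply $3^{n-1}r<1$.

Conversely, if $3^{n-1}r<1$, choose a rational $w_1\in(3r,3^{2-n}]$ and put $w_i=3^{i-1}w_1$. Then (5) holds. The corresponding $x_i$ are increasing, and $x_{n-1}\le(1+3r)/4<m$. □

The region (5) has nonempty interior in the space of parameters $(r,x_1,\dots,x_{n-1})$. At interior points, all these parameters can be perturbed independently without losing extremality.

For $n=2$, condition (5) reads $3r+4(x_1-r)\le1$, which agrees with cases 2 and 3 of [14, Theorem 24]. For $n=3$, condition (4) requires $x_2-x_1\ge2x_1>x_1-r$. The new functions therefore lie outside the class studied in [14], where $x_2-x_1=x_1-r$.

### 4.2 New facet-defining inequalities for the finite group problem

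**Theorem 14** *Let $r=r_0/K$, and let $f$ be an alternating function that satisfies (4) and has all its breakpoints in $\frac1K\mathbb Z$. Then $\sum_jf(j/K)t_j\ge1$ is facet-defining for $P(C_{K,r_0})$, and it has $2n$ pieces and $n+1$ slopes. For $n\ge2$, such a function exists if and only if*
$$K\ge3^{n-2}(3r_0+4).$$

**Proof** The first statement follows from Theorems 1 and 13. Since $Kx_1\ge r_0+1$, we have $Kw_1\ge3r_0+4$, so (5) implies the bound on $K$. Conversely, if the bound holds, take $Kx_1=r_0+1$ and define $x_2,\dots,x_{n-1}$ by equality in (4). All the numbers $Kx_i$ are integers, and (5) holds. □

**Example 15** *Let $n=4$, $r_0=1$ and $K=63$. The construction gives the facet whose coefficients $\pi_j=f(j/63)$ interpolate the following values.*

| $j$ | 0 | 1 | 2 | 6 | 16 | 48 | 58 | 62 | 63 |
|---|---|---|---|---|---|---|---|---|---|
| $\pi_j$ | 0 | 1 | 1/4 | 3/4 | 1/4 | 3/4 | 1/4 | 3/4 | 0 |

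*As a function of $j$, it has eight pieces and the five slopes $1$, $-\frac34$, $\frac18$, $-\frac1{20}$ and $\frac1{64}$. The function $f$ is extreme for $PI(I,\frac1{63})$.* □

### 4.3 Arbitrary right-hand sides

The condition $r<3^{1-n}$ is equivalent to $n\le\lceil\ell\rceil$. For larger $n$, we start from an alternating function and add slopes at a cost of four pieces each. The step that does this is adapted from the recursive construction in [3].

**Theorem 16** *Let $0<r<1$ and $n\ge\lceil\ell\rceil$. There is an extreme CPL$_n$ function with $\lfloor(n+\lceil\ell\rceil)/2\rfloor+1$ slopes. Its breakpoints can be chosen rational when $r$ is rational.*

**Proof** Consider a function $f$ that satisfies the hypotheses of Propositions 9 and 12, and whose first upper piece $[r,b]$ has the smallest slope of $f$, say $-\sigma$. Theorem 13 provides such a function with $2\lceil\ell\rceil$ pieces and $\lceil\ell\rceil+1$ slopes. We show how to add four pieces and one slope while keeping these properties. Doing so $\lfloor(n-\lceil\ell\rceil)/2\rfloor$ times proves the theorem.

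Let $\mu=\min\{2r,m\}$, so that $\mu>r$. Choose a rational $\delta>0$ so small that
$$r+\delta<\mu,\qquad 4\delta\le b-r,\qquad \frac{1-2\sigma\delta}{r+\delta}\ge\frac1\mu .$$
Redefine $f$ on $[r,r+\delta]$ by
$$f(r+\tau)=\max\Big\{1-2\sigma\tau,\ 1-\sigma\delta-\frac{\delta-\tau}{r}\Big\},\qquad0\le\tau\le\delta,$$
and on $[1-\delta,1]$ by symmetry. This creates a B-piece with the new smallest slope $-2\sigma$ and infinite ratio, a piece with slope $1/r$, and their mirror images.

What remains of the old first piece is $[r+\delta,b]$, or $[r+\delta,1-\delta]$ if that piece was central. Its ratio is at least 3.

On $(r,r+\delta]$, the function $\beta$ is nonincreasing, with values going from $2\sigma$ to $\sigma$. On the same interval $\alpha\ge1/\mu$, whereas $\alpha\le1/\mu$ on $[\mu,m]$. Hence the new function is minimal by Proposition 9 and extreme by Proposition 12. Rational data remain rational. □

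## 5 Upper bounds on the number of slopes

Throughout this section, $r\le\frac12$ and $f$ is an extreme piecewise linear function with rational breakpoints and $2n$ pieces. We do not assume that $f$ is linear on $[0,r]$.

### 5.1 Functions with $n+1$ slopes

We call a left piece *isolated* if no other left piece has the same slope. We call it *exceptional* if it is not central and the relative interior of its graph contains one of the points
$$\Big(\frac r3,\frac13\Big),\qquad\Big(\frac{1+r}3,\frac13\Big),\qquad\Big(\frac{1+2r}3,\frac23\Big). \tag{6}$$
There are at most three exceptional pieces. A left piece is *regular* if it is isolated and not exceptional, and *irregular* otherwise.

**Lemma 17** *Let $L$ be a left piece.*

1. *If $L$ is not central and some tight triple lies entirely in the interior of $L$, or entirely in the interior of $L^*$, then $L$ is exceptional.*
2. *If $L$ is regular, then it is an A-piece or a B-piece with ratio greater than 2.*

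**Proof**

1. The average of the three entries lies in the interior of the same piece, and $f$ equals $\frac13$ there. This average is $r/3$, $(1+r)/3$ or $(2+r)/3$. In the first two cases the piece is $L$. In the third case it is $L^*$, and we take the mirror image.

2. By Lemma 7, some tight triple has all its entries in the interiors of $L$ and $L^*$. We can label it so that $u,v\in\operatorname{int}X$ and $w\in\operatorname{int}X^*$, where $X=[a,b]$ is $L$ or $L^*$. This is automatic if $L$ is central, and follows from part 1 otherwise.

   Then $u+v-e\in(a,b)$ for some $e\in\{0,1\}$, and $f(u)+f(v)=f(u+v-e)$. Since $f$ is affine on $X$, the graph of $f$ on $X$ lies on a line through $(e,0)$.

   If $e=0$, then $X$ is an A-piece and $b>2a$. A piece that is not a left piece lies in $[r/2,r]$ or in $[m,1]$, and so cannot satisfy $b>2a$. Hence $X=L$.

   If $e=1$, then $2b-1>a$. Thus $b>\frac12\ge r$, so $a\ge r$ and $b>m$. It follows that $L=X^*=[1+r-b,\,1+r-a]$. By symmetry, $L$ is a B-piece, and its ratio is $(1-a)/(1-b)>2$. □

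**Theorem 18** *Let $r\le\frac12$. A piecewise linear function with rational breakpoints, $2n$ pieces and $n+1$ slopes is extreme for $PI(I,r)$ if and only if it is an alternating function satisfying (4). For rational $r\le\frac12$, such an extreme function exists if and only if $r<3^{1-n}$.*

**Proof** By Theorem 13, it suffices to show that an extreme function $f$ with these properties is alternating. All its left pieces are isolated. In particular, both central pieces are regular.

We first consider the lower pieces. By Lemma 17, the lower central piece $[a,r-a]$ is an A-piece with $r-a>2a$. It contains $r/3$ in its interior, so no lower left piece is exceptional. Hence all lower left pieces are A-pieces. Two A-pieces cannot be adjacent, so $[0,r]$ is a single piece. It follows that all slopes of $f$ are at most $1/r$.

Next, let $[a,1+r-a]$ be the upper central piece. If it is an A-piece, its ratio gives $a<(1+r)/3$. It then contains both $(1+r)/3$ and $(1+2r)/3$ in its interior, so no piece is exceptional.

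If it is a B-piece, its ratio gives $a<(1+2r)/3$, so it contains $(1+2r)/3$ in its interior. Its line passes through $(r,1)$ and $(m,\frac12)$. Hence $f((1+2r)/3)=\frac23$, and the slope at this point is negative. Since all slopes are at most $1/r$,
$$f\Big(\frac{1+r}{3}\Big)>\frac23-\frac1r\cdot\frac r3=\frac13 .$$
Again no piece is exceptional.

Thus every upper left piece is an A-piece or a B-piece, and the two kinds alternate. The first one starts at $(r,1)$, so it is a B-piece. Therefore $f$ is alternating. □

Theorem 18 concerns the infinite group problem and does not extend to all finite group facets. For instance, [14] gives a four-slope CPL$_3$ facet with $r_0/K=\frac17$.

### 5.2 Functions with fewer slopes

We now show that every missing slope permits only a bounded number of additional pieces. Put $F_0=f$ and $F_r=1-f$. On a regular upper piece with base point $o$, we have $F_o(u)=c(u-o)$, where $c>0$ is the absolute value of the slope. The function $\tau\mapsto F_o(o+\tau)$ equals $f(\tau)$ or $f(-\tau)$, so it is subadditive.

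**Lemma 19** *Let $[a,b]$ be a regular upper piece, with $o$ and $c$ as above. Then $F_o(u)\ge c(u-o)$ for $o<u\le b$. In particular, if $a>o$, then $a$ is convex for an A-piece and concave for a B-piece.*

**Proof** Let $\tau=u-o$. Since the ratio exceeds 2, some positive integer multiple $j\tau$ lies in $[a-o,b-o]$. Subadditivity gives $jF_o(u)\ge F_o(o+j\tau)=cj\tau$. □

A regular piece may have ratio between 2 and 3. If it does and its right neighbor is regular, another breakpoint must lie on its line.

**Lemma 20** *Let $L=[a,b]$ be a regular upper piece that is not central and has ratio less than 3. Assume that the next piece $[b,b']$ is regular. Then there is a breakpoint $y\in(o,a)$ with $F_o(y)=c(y-o)$. It is convex if $L$ is an A-piece and concave if $L$ is a B-piece.*

**Proof** The next piece is of the other kind. Its base point is $\bar o=r-o$, so
$$b'>2b-\bar o. \tag{7}$$
The breakpoint $b$ is concave if $L$ is an A-piece and convex if $L$ is a B-piece.

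The interval $U=(b-a+o,\,2a-o)$ is nonempty and contained in $L$. By Lemma 7, some nontrivial tight triple meets $U\cup U^*$ and has at most one breakpoint entry. By Lemma 6, a breakpoint entry is convex, and all other entries lie in the interiors of $L$ and $L^*$.

*Case 1: the triple has entries $u$ and $v^*$ with $u,v\in(a,b)$.*

The third entry is $v-u\ne0$, and $f(v-u)=f(v)-f(u)$. Since $f\ge0$, we have $v>u$ for an A-piece and $v<u$ for a B-piece. Put $y=o+|v-u|$. Then $F_o(y)=c(y-o)$, and the third entry is $y$ for an A-piece and $y^*$ for a B-piece.

If $y\ge a$, then
$$\min\{u,v\}<b-a+o,\qquad\max\{u,v\}>2a-o,\qquad a\le y<b-a+o.$$
No entry would then lie in $U\cup U^*$. Hence $y<a$. The third entry therefore lies outside $L\cup L^*$, so it is a convex breakpoint. This proves the lemma in Case 1.

*Case 2: all non-breakpoint entries lie in $L$, or all lie in $L^*$.*

We show that this case cannot occur. By part 1 of Lemma 17, there are exactly two such entries. They are $u,v$ or $u^*,v^*$, with $u\in U$ and $v\in(a,b)$. Put $o'=0$ in the first situation and $o'=r$ in the second, and let $w=u+v-o'$. The third entry is $w^*$ if $o'=0$ and $w$ if $o'=r$. Thus $w$ is a breakpoint, concave if $o'=0$ and convex if $o'=r$. Also $w>a$, because $a\ge r$.

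Suppose that $o'=\bar o$. Then $w<b'$ by (7), so $w=b$. But one of $w$ and $b$ is convex and the other is concave, a contradiction.

Suppose that $o'=o$. Since $u\in U$, we have $w>b$, and hence $w\ge b'$. For a B-piece, this is impossible because $w<2b<b'$. For an A-piece, (7) and $b>2a\ge a+r$ give $a+b<w<2b$. Then $w-b\in(a,b)$, and the triple $(w-b,\,b,\,w^*)$ is tight because $f$ is affine on $L$. This contradicts Lemma 6, since $b$ is concave. □

**Theorem 21** *Let $r\le\frac12$. If an extreme piecewise linear function with rational breakpoints has $2n$ pieces and $k$ slopes, then*
$$k<\frac{3n+\log_3(1/r)+13}{4}.$$

**Proof** Let $d=n+1-k$. A slope shared by $j\ge2$ left pieces contributes $j-1\ge j/2$ to $d$. Hence at most $2d$ left pieces are not isolated, and the number $q$ of irregular left pieces satisfies
$$q\le2d+3. \tag{8}$$

Let $L_0$ be the first regular upper A-piece. We divide the left pieces into three groups:

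1. the lower left pieces;
2. the upper left pieces before $L_0$, or all upper left pieces if $L_0$ does not exist;
3. the remaining upper left pieces.

Let $q_1,q_2,q_3$ be the numbers of irregular pieces in these groups. In each of the first two groups, all regular pieces are of one kind, so no two are adjacent. These groups have at most $2q_1+1$ and $2q_2+1$ pieces.

Let $N$ be the number of regular pieces in the third group. We claim that
$$N<\ell+q_3+2. \tag{9}$$
This is clear if the group is empty, so assume that $L_0$ exists. Call a regular piece after $L_0$ *short* if its ratio is less than 3.

We first count the short pieces. Set aside the central piece, the first regular B-piece after $L_0$, and the at most $q_3$ short pieces that are followed by an irregular piece. Let $L$ be any other short piece, with base point $o$ and absolute slope $c$. Let $y$ be a breakpoint given by Lemma 20. Let $L'$ be the last regular piece of the same kind before $L$. It belongs to the third group, and we denote its absolute slope by $c'$.

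Lemma 19 applied to $L$ gives $c'\ge c$, and $c'\ne c$ because $L$ is isolated. Lemma 19 applied to $L'$ now gives $F_o(u)>c(u-o)$ for all $u>o$ up to and including the right endpoint of $L'$. Hence $y$ is the left endpoint of a piece $T$ between $L'$ and $L$.

The piece $T$ is irregular. Indeed, it cannot be regular of the same kind as $L$, by the choice of $L'$. It cannot be regular of the other kind, since Lemmas 19 and 20 would then make $y$ both convex and concave.

Moreover, $T$ determines $L$. Its left endpoint is $y$, the convexity of $y$ determines $o$, and $c=F_o(y)/(y-o)$ determines the slope of the isolated piece $L$. Hence at most $q_3$ short pieces were not set aside, and there are at most $2q_3+2$ short pieces in all.

We now measure distances from $r$. The right endpoint of $L_0$ exceeds $2r$. For each of the $N-1$ regular pieces $[a,b]$ after $L_0$, the quotient $(b-r)/(a-r)$ is at least the ratio of the piece. These pieces lie in $(2r,1]$ and have disjoint interiors, so the product of the quotients is less than $1/r$. Short pieces have ratio greater than 2, and the others have ratio at least 3. Therefore
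$$3^{N-1}\Big(\frac23\Big)^{2q_3+2}<3^{\ell}.$$
Since $(2/3)^2>1/3$, this proves (9).

Adding the sizes of the three groups and using (8), we obtain
$$n+1<(2q_1+1)+(2q_2+1)+(\ell+2q_3+2)=2q+\ell+4\le4d+\ell+10.$$
Substituting $d=n+1-k$ completes the proof. □

For rational $r\le\frac12$, let $S(n,r)$ be the largest number of slopes of an extreme piecewise linear function with rational breakpoints and at most $2n$ pieces.

**Corollary 22** *Let $r\le\frac12$ be rational. If $n\le\lceil\ell\rceil$, then $S(n,r)=n+1$. If $n>\lceil\ell\rceil$, then*
$$\Big\lfloor\frac{n+\lceil\ell\rceil}{2}\Big\rfloor+1\ \le\ S(n,r)\ \le\ \min\Big\{n,\ \frac{3n+\ell+13}{4}\Big\}.$$
*In the latter case, the number $n+1-S(n,r)$ of lost slopes lies between $(n-\ell)/13$ and $n-\ell$. It equals 1 when $n-\lceil\ell\rceil$ is 1 or 2.*

**Proof** The value and the bounds for $S(n,r)$ follow from Proposition 3 and Theorems 13, 16, 18 and 21. For $n>\lceil\ell\rceil$, they give
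$$\max\Big\{1,\frac{n-\ell-9}{4}\Big\}\le n+1-S(n,r)\le\Big\lceil\frac{n-\lceil\ell\rceil}{2}\Big\rceil ,$$
which implies the remaining statements. □

## 6 Conclusion and future research directions

For every $n$, the CPL$_n$ family contains extreme functions and finite group facets with $n+1$ slopes, provided that the right-hand side is small enough. Taken over all right-hand sides, the least number of pieces of a continuous piecewise linear extreme function with $k\ge2$ slopes is therefore exactly $2k-2$. For rational breakpoints, we found all the extreme functions that attain this minimum and the exact range of right-hand sides for which they exist.

Two questions remain open. First, for fixed rational $r\le\frac12$, Corollary 22 places $S(n,r)$ between $n/2$ and $3n/4$, up to additive constants. We have not determined the exact rate.

Second, Section 5 uses rationality only through part 2 of Lemma 7. With irrational breakpoints, extremality can also result from dense orbits of translations [4], and we do not know whether Theorems 18 and 21 hold in that setting.
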